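\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE \bf Model-Free Asymmetric Bipartite Consensus under DoS Attacks: Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we examine the theorem of Zhang, Wang, Zhao, and Zuo (arXiv:2309.17411) that a model-free adaptive protocol keeps the asymmetric bipartite consensus error bounded under denial-of-service (DoS) attacks. The theorem is false as stated, so it has no proof at full strength. We first prove its conclusion under two further hypotheses, both used without proof in the original argument: the input increments are bounded, and the Jacobian estimate has full row rank with uniform conditioning. Our proof is short and uses neither dynamic linearization nor eigenvalue estimates. Then, for static, channelwise monotone agents with correctly signed pinning gains and diagonal initial estimates, we prove exponential consensus without these hypotheses when the step size is small and positive. Exact examples refute the original statement and show that neither added hypothesis can be dropped, whichever sign the step size has.
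\end{abstract}

\section{INTRODUCTION}

Agents in a multi-agent system (MAS) may compete as well as cooperate. On a structurally balanced signed graph, they can split into two groups with opposite limits \cite{altafini} or with limits of different magnitudes \cite{guo}. When no model is available, model-free adaptive control steers each agent with a Jacobian estimated from input/output data \cite{houjin,houxiong}. Distributed versions have been designed for networks under denial-of-service (DoS) attacks \cite{ma}.

Zhang, Wang, Zhao, and Zuo \cite{source} proposed a distributed resilient model-free adaptive control (DRMFAC) algorithm for multi-input multi-output agents. Their main result, Theorem 2, asserts that it solves the unified resilient asymmetric bipartite consensus (URABC) problem, meaning that the consensus error stays bounded. The argument linearizes the dynamics and runs three error recursions. It closes the last one with Gershgorin disks, a special matrix norm, and a proof in \cite{houxiong}. The later work \cite{fdi} follows the same pattern for a protocol with a positive step size and a reset, and \cite{event} treats an event-triggered variant. Contraction arguments in model-free adaptive control have been criticized in \cite{fzhang}. We know of no earlier counterexample to the theorem of \cite{source} and no simplification of its proof. Our statements concern the arXiv text, since we have not had access to the journal article \cite{journal}.

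This letter makes three contributions. First, we prove the conclusion of \cite[Theorem 2]{source} for every nonzero control step size, after adding two hypotheses on the closed-loop trajectory: bounded input increments and a uniformly well-conditioned estimate of full row rank (Theorem \ref{thm:main}). The idea is to solve the control law for the error signal, which removes the need for any contraction of that signal. Second, we prove exponential consensus with no trajectory hypothesis for static, channelwise monotone agents, given suitable signs, diagonal initial estimates, and a small positive step (Theorem \ref{thm:low}). Third, we show that the original statement is false and that neither added hypothesis can be removed (Theorem \ref{thm:false}). Theorem \ref{thm:main} is therefore a correction and does not establish the statement as printed.

The proofs use no result of \cite{source} or of any other paper, but several ingredients are classical. The sign change in Lemma \ref{lem:graph} is the gauge transformation of \cite{altafini}. Tracking a squared norm through a rank-one update is standard for projection estimators \cite{goodwin}. Theorem \ref{thm:low} follows the low-gain integral control principle (see \cite{simpson}) and uses the usual weighted maximum norm of an M-matrix.

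\section{Preliminaries and Problem Formulation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\Delta x(k)=x(k)-x(k-1)$. For $P\in\mathbb R^{p\times q}$, let $\underline\sigma(P)=\min_{\|x\|=1}\|P^\T x\|$. If $w$ is in the range of $P^\T$, then
\begin{equation}\label{eq:range}
\|Pw\|\ge\underline\sigma(P)\|w\|.
\end{equation}
Indeed, $w=P^\T x$ gives $\underline\sigma(P)\|w\|^2=\underline\sigma(P)\,x^\T Pw\le\|w\|\,\|Pw\|$.

A leader issues a constant reference $y_d\in\mathbb R^p$. The followers $i\in\mathscr V=\{1,\dots,N\}$ obey
\begin{equation}\label{eq:plant}
y_i(k+1)=f_i(y_i(k),u_i(k)),\qquad k\ge1,
\end{equation}
with $y_i\in\mathbb R^p$, $u_i\in\mathbb R^q$, and $f_i$ smooth. The weight of the edge from $j$ to $i$ is $a_{ij}$, with $a_{ii}=0$. The weight of the edge from the leader to $i$ is the pinning gain $g_i$. The four assumptions of \cite{source} are as follows.

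\begin{assumption}\label{as:graph}
There is a partition $\mathscr V=\mathscr V_1\cup\mathscr V_2$ with $a_{ij}\ge0$ inside each part and $a_{ij}\le0$ between the parts. Every follower is reached by a directed path from the leader.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\partial f_i/\partial u_i$ is continuous.
\end{assumption}

\begin{assumption}\label{as:lip}
There are constants $\phi_i^y$ such that $\|\Delta y_i(k+1)\|\le\phi_i^y\|\Delta u_i(k)\|$ for all $k\ge1$.
\end{assumption}

\begin{assumption}\label{as:ratio}
There are constants $\sigma_{ij}$ such that $\|\Delta u_j(k)\|\le\sigma_{ij}\|\Delta u_i(k)\|$ for all $k\ge1$.
\end{assumption}

In \cite{source}, the last two are written for nonzero increments. All increments in our counterexamples are nonzero.

Fix $m,n>0$, and put $s_i=m$ on $\mathscr V_1$ and $s_i=-n$ on $\mathscr V_2$. The consensus error is $e_i=y_i/s_i-y_d$. Under Assumption \ref{as:graph}, the neighborhood error \cite[(5)]{source} reads
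\begin{equation}\label{eq:xi}
\xi_i=\sum_j a_{ij}\Big(y_j-\frac{s_j}{s_i}y_i\Big)+g_iy_d-\frac{|g_i|}{|s_i|}y_i .
\end{equation}
DoS attacks are described by diagonal matrices $H_i(k)$ with entries in $\{0,1\}$, where $0$ marks a blocked channel. In \cite{source} the entries are Bernoulli variables. We argue for each attack sequence separately.

\begin{definition}
The URABC problem is solved if there are constants $b_i$ with $\|e_i(k)\|\le b_i$ for all $i$ and $k$.
\end{definition}

Define $M\in\mathbb R^{N\times N}$ by
\[
(Mx)_i=\sum_j|a_{ij}s_j|(x_i-x_j)+|g_i|x_i,
\]
and let $e$ be the stacked vector of the $e_i$.

\begin{lemma}\label{lem:graph}
Under Assumption \ref{as:graph},
\begin{equation}\label{eq:M}
\xi_i=-\sgn(s_i)\big((M\otimes I)e\big)_i+\big(g_i-|g_i|\sgn s_i\big)y_d .
\end{equation}
Moreover, $Mx\ge0$ implies $x\ge0$ entrywise. Hence $M$ is invertible, and $e$ is bounded if and only if all $\xi_i$ are.
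\end{lemma}

\begin{proof}
Substituting $y_j=s_j(e_j+y_d)$ and $a_{ij}s_j=\sgn(s_i)|a_{ij}s_j|$ into \eqref{eq:xi} gives \eqref{eq:M}. Suppose that $Mx\ge0$ and that $x$ has a negative minimum at $i$. Every term of $(Mx)_i$ is nonpositive, so all of them vanish. Thus $g_i=0$, and every in-neighbor of $i$ is also a minimizer. Following a path back to the leader, we reach a minimizer $j$ with $g_j\ne0$, a contradiction. Applying this to $\pm x$ shows that $Mx=0$ forces $x=0$.
\end{proof}

\section{DRMFAC algorithm analysis}

Each follower runs the following protocol, in which we omit the index $i$:
\begin{align}
\xi^c(k)&=\xi(k)-(I-H(k))\Delta\xi(k),\label{eq:comp}\\
z(k)&=\hat\xi(k)+K\big(\xi^c(k)-\hat\xi(k)\big),\label{eq:z}\\
\Delta u(k)&=-\frac{\eta_2\,\hat\Phi(k)^\T Q^u z(k)}{\|\hat\Phi(k)^\T Q^u\hat\Phi(k)\|+\|R^u\|},\label{eq:u}\\
\hat\xi(k+1)&=z(k)+\hat\Phi(k)\Delta u(k),\label{eq:obs}\\
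\hat\Phi(k+1)&=\hat\Phi(k)+\frac{\eta_1\,\chi(k)\,\Delta u(k)^\T}{\Delta u(k)^\T Q^{\hat\Phi}\Delta u(k)+\mu},\label{eq:est}
\end{align}
where $\chi(k)=H(k+1)\Delta\xi(k+1)-\hat\Phi(k)\Delta u(k)$. The initial data are $y(1)$, $u(0)$, $\xi(0)$, $\hat\xi(1)$, and $\hat\Phi(1)$. Throughout, the parameters satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
\mu>0,\quad \eta_1\in(0,2],\quad Q^{\hat\Phi}\succeq I,\quad R^u\succ0,\\
Q^u\succ0\text{ and }0\prec K\prec2I\text{ are diagonal.}
\end{gathered}
\end{equation}

These are equations (23)--(26) of \cite{source}. The printed control law there contains an undefined symbol $\hat\xi^c$, and we use the form that its proof uses in \cite[(36)]{source}. Note that \eqref{eq:comp} supplies the true value $\xi(k-1)$ on a blocked channel, so an attack acts as a one-step delay. All statements below concern this model.

\begin{claim}[Theorem 2 of \cite{source}]\label{claim}
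Under Assumptions \ref{as:graph}--\ref{as:ratio}, with \eqref{eq:par} and $\eta_{i2}\in(-1,0)$, the protocol \eqref{eq:comp}--\eqref{eq:est} solves the URABC problem.
\end{claim}

Section \ref{sec:ex} refutes this claim. To correct it, we add two hypotheses.

\begin{assumption}\label{as:inc}
There is $\bar v$ such that $\|\Delta u_i(k)\|\le\bar v$ for all $i$ and $k$.
\end{assumption}

\begin{assumption}\label{as:cond}
There is $\kappa>0$ such that $\underline\sigma(\hat\Phi_i(k))\ge\kappa\big(1+\|\hat\Phi_i(k)\|_F\big)$ for all $i$ and $k$.
\end{assumption}

Assumption \ref{as:cond} requires $q\ge p$. It does not presuppose that $\hat\Phi_i$ is bounded.

\begin{remark}\label{rem:source}
The argument of \cite{source} relies on both hypotheses. It takes Assumption \ref{as:inc} from its Remark 2. In its inequality (38), it also uses a uniform bound $\rho(\Upsilon(k))\le\gamma<1$, where $\Upsilon(k)$ is similar to
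\[
I-\frac{\eta_2SS^\T}{\|S\|^2+\|R^u\|},\qquad S=(Q^u)^{1/2}\hat\Phi(k).
\]
For $\eta_2<0$, every eigenvalue is at least $1$, so that bound never holds. For $\eta_2\in(0,1)$, the spectral radius equals $1-\eta_2\underline\sigma(S)^2/(\|S\|^2+\|R^u\|)$, so the existence of $\gamma$ is equivalent to Assumption \ref{as:cond}.
\end{remark}

We now state the corrected theorem.

\begin{theorem}\label{thm:main}
Let \eqref{eq:par} hold and let every $\eta_{i2}\ne0$. For any attack sequence, if the closed loop satisfies Assumptions \ref{as:graph} and \ref{as:lip}--\ref{as:cond}, then $\hat\Phi_i$, $\hat\xi_i$, $\xi_i$, and $e_i$ are bounded. The bounds depend on the attack sequence only through the constants in the assumptions.
\end{theorem}

\begin{proof}
Fix $i$ and omit it. By \eqref{eq:xi}, $\Delta\xi(k+1)$ is a fixed linear combination of the $\Delta y_j(k+1)$. Assumptions \ref{as:lip} and \ref{as:ratio} therefore give a constant $\phi$ with
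\begin{equation}\label{eq:dxi}
\|\Delta\xi(k+1)\|\le\phi\|\Delta u(k)\|\le\phi\bar v .
\end{equation}

\emph{Step 1: a large estimate cannot grow.} Write $P=\hat\Phi(k)$, $P^+=\hat\Phi(k+1)$, and $v=\Delta u(k)$. If $v=0$, then $P^+=P$. Otherwise, put $w=v/\|v\|$. Then \eqref{eq:est} reads
\[
P^+=P+\theta(\zeta-Pw)w^\T,\qquad \theta=\frac{\eta_1\|v\|^2}{v^\T Q^{\hat\Phi}v+\mu},
\]
where $\zeta=H(k+1)\Delta\xi(k+1)/\|v\|$ has norm at most $\phi$. Since $0<\theta\le2\bar v^2/(\bar v^2+\mu)$, the constant $L=\phi(1+\bar v^2/\mu)$ satisfies $\theta\phi\le(1-|1-\theta|)L$.

If $\|Pw\|\ge L$, then
\[
\|P^+w\|\le|1-\theta|\,\|Pw\|+\theta\phi\le\|Pw\|.
\]
As $P^+$ and $P$ agree on $w^\perp$, this gives $\|P^+\|_F\le\|P\|_F$.

Suppose instead that $\|Pw\|<L$. By \eqref{eq:u}, $w$ is in the range of $P^\T$, so \eqref{eq:range} and Assumption \ref{as:cond} give $\|P\|_F<L/\kappa$. Hence $\|P^+\|_F\le L/\kappa+2(\phi+L)$. By induction, $\|\hat\Phi(k)\|_F$ never exceeds the larger of this number and $\|\hat\Phi(1)\|_F$.

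\emph{Step 2: invert the protocol.} By Assumption \ref{as:cond} and \eqref{eq:u},
\[
\kappa\|Q^uz(k)\|\le\|P^\T Q^uz(k)\|\le\frac{\bar v}{|\eta_2|}\big(\|P^\T Q^uP\|+\|R^u\|\big).
\]
So $z$ is bounded, by Step 1. Then $\hat\xi$ is bounded by \eqref{eq:obs}, and $\xi^c=\hat\xi+K^{-1}(z-\hat\xi)$ is bounded by \eqref{eq:z}. Next, $\xi$ is bounded by \eqref{eq:comp} and \eqref{eq:dxi}. Since this holds for every $i$, Lemma \ref{lem:graph} bounds $e$.
\end{proof}

\begin{remark}
For $\eta_2\in(0,1)$, Assumption \ref{as:inc} is also necessary for bounded $e$. Put $\tilde z=(Q^u)^{1/2}z$. The symmetric matrix in Remark \ref{rem:source} has norm at most $1$, and $K$ commutes with $Q^u$. Hence \eqref{eq:z}--\eqref{eq:obs} give
\[
\|\tilde z(k+1)\|\le\|I-K\|\,\|\tilde z(k)\|+\|K(Q^u)^{1/2}\xi^c(k+1)\|.
\]
If $e$ is bounded, then so is $\xi^c$, and therefore so is $\tilde z$. Finally, \eqref{eq:u} gives $\|\Delta u\|\le\|\tilde z\|/(2\|R^u\|^{1/2})$. Thus, for these step sizes and under the other hypotheses of Theorem \ref{thm:main}, bounded increments and bounded errors are equivalent.
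\end{remark}

Assumptions \ref{as:ratio}--\ref{as:cond} concern the closed-loop trajectory. The next result is independent of Theorem \ref{thm:main}. It covers a narrower class of agents, but its structural hypotheses can be checked in advance.

\begin{theorem}\label{thm:low}
Let Assumption \ref{as:graph} and \eqref{eq:par} hold, with $p=q$ and $g_is_i\ge0$. Suppose that $y_i(k+1)=F_i(u_i(k))$ for $k\ge0$, where the $r$th component of $F_i$ depends only on the $r$th input and has derivative in $[\alpha,\beta]\subset(0,\infty)$. Let each $\hat\Phi_i(1)$ be diagonal and negative definite. Then there is $\eta^*>0$, depending on the system, parameters, and initial data, with the following property. If all $\eta_{i2}$ equal $\eta\in(0,\eta^*]$, then $e(k)\to0$ exponentially for every attack sequence.
\end{theorem}

\begin{proof}
Let $\omega=M^{-1}\mathbf 1$. Lemma \ref{lem:graph} gives $\omega\ge0$, and then $M_{ii}\omega_i\ge1$ gives $\omega_i>0$. For stacked vectors, put $|x|=\max_{i,r}|x_{i,r}|/\omega_i$. Let $\delta=z-\xi$ and $\lambda=\max_i\|I-K_i\|<1$. Below, $c,C>0$ are independent of $k$, $\eta$, $\varepsilon$, and the attacks.

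Write \eqref{eq:u} as $\Delta u_i=-\eta G_i(\hat\Phi_i)z_i$, where $G_i$ is locally Lipschitz. By the mean value theorem, $\Delta y_i(k+1)=B_i(k)\Delta u_i(k)$, with $B_i(k)$ diagonal and its diagonal entries in $[\alpha,\beta]$. Let $D(k)$ be the diagonal matrix with blocks $-B_i(k)G_i(\hat\Phi_i(1))/|s_i|$. Its diagonal entries lie in a fixed compact subset of $(0,\infty)$. For small $\eta$, the matrix $I-\eta D(k)(M\otimes I)$ is entrywise nonnegative and maps $\omega\otimes\mathbf 1$ to $\omega\otimes\mathbf 1-\eta D(k)\mathbf 1$. Its induced norm is therefore at most $1-2c\eta$.

Suppose that $\|\hat\Phi_i(k)-\hat\Phi_i(1)\|\le\varepsilon\le1$ for all $i$. The constant term in \eqref{eq:M} vanishes because $g_is_i\ge0$. Replacing $z_i$ by $\xi_i$ and $\hat\Phi_i(k)$ by $\hat\Phi_i(1)$ in $\Delta e_i(k+1)=B_i\Delta u_i/s_i$ therefore yields the matrix just considered. Also, \eqref{eq:comp}, \eqref{eq:z}, and \eqref{eq:obs} give, for each follower,
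\begin{align*}
\delta(k+1)={}&(I-K)\big(\delta(k)+\hat\Phi(k)\Delta u(k)-\Delta\xi(k+1)\big)\\
&-K(I-H(k+1))\Delta\xi(k+1).
\end{align*}
Since $|\Delta\xi(k+1)|$ is at most a constant times $|\Delta u(k)|$, we obtain, with right-hand sides evaluated at time $k$,
\begin{align*}
|\Delta u(k)|&\le C\eta(|e|+|\delta|),\\
|e(k+1)|&\le(1-2c\eta)|e|+C\eta(\varepsilon|e|+|\delta|),\\
|\delta(k+1)|&\le\lambda|\delta|+C\eta(|e|+|\delta|),\\
\|\hat\Phi_i(k+1)-\hat\Phi_i(k)\|&\le C|\Delta u(k)|^2 .
\end{align*}
Fix $\varepsilon=\min\{1,c/(2C)\}$ and put $W=|e|+\varepsilon|\delta|$. Take $\eta$ so small that $\lambda+C\eta(1+1/\varepsilon)\le1-c\eta$. Then $W(k+1)\le(1-c\eta)W(k)$ and $|\Delta u(k)|\le C\eta W(k)/\varepsilon$.

If the supposition holds at times $1,\dots,k$, summing a geometric series gives
\[
\|\hat\Phi_i(k+1)-\hat\Phi_i(1)\|\le\frac{C^3W(1)^2}{c\,\varepsilon^2}\,\eta .
\]
Here $W(1)$ is independent of $\eta$ and takes finitely many values as the $H_i(1)$ vary. For small $\eta$, the right side is thus at most $\varepsilon$. By induction the supposition holds at all times, and $|e(k)|\le(1-c\eta)^{k-1}W(1)$.
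\end{proof}

\section{Numerical Examples}\label{sec:ex}

The examples in this section are exact and involve no simulation.

\begin{theorem}\label{thm:false}
In each case below, there is a scalar system satisfying Assumptions \ref{as:graph}--\ref{as:ratio} and \eqref{eq:par} for which $|e(k)|\to\infty$.
\begin{enumerate}
\item[(a)] $\eta_2\in(-1,0)$ is arbitrary, the plant is linear, and the attack sequence is arbitrary. In the absence of attacks, Assumption \ref{as:cond} holds.
\item[(b)] $\eta_2=-1/2$, there are no attacks, and Assumption \ref{as:inc} holds.
\item[(c)] $\eta_2=1/2$, there are no attacks, and Assumption \ref{as:inc} holds.
\item[(d)] $\eta_2=1/2$, there are no attacks, and Assumption \ref{as:cond} holds.
\end{enumerate}
In particular, Claim \ref{claim} is false, and it remains false if the sign of $\eta_2$ is reversed.
\end{theorem}

\begin{proof}
Take $N=p=q=1$, $s_1=g_1=1$, and $y_d=0$, so that $\xi=-y=-e$. Set $\eta_1=\mu=K=Q^{\hat\Phi}=Q^u=R^u=1$. The plant is $y(k+1)=-F(u(k))$ for $k\ge0$, with $F$ smooth and globally Lipschitz. Assumptions \ref{as:graph}--\ref{as:ratio} then hold for all input sequences. Write $\xi_k$, $P_k$, $v_k$, and $h_k$ for $\xi(k)$, $\hat\Phi(k)$, $\Delta u(k)$, and $H(k)$. The closed loop is $\xi_{k+1}=F(u(k))$ together with
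\begin{equation}\label{eq:scalar}
\begin{aligned}
v_k&=-\frac{\eta_2P_k\,\xi^c_k}{1+P_k^2},\\
P_{k+1}&=\frac{P_k+h_{k+1}v_k(\xi_{k+1}-\xi_k)}{1+v_k^2}.
\end{aligned}
\end{equation}

(a) Let $F(u)=u$ and $u(0)=\xi_0=\xi_1=P_1=1$, so that the initial estimate is exact. By induction, $0<P_k\le1$, $\xi_k^c\ge1$, and $\xi_{k+1}-\xi_k=v_k>0$. Since $1+v^2\le\exp(v)$ for $v\ge0$, we have $P_{k+1}\ge P_k\exp(-v_k)$, and hence $P_k\ge\exp(1-\xi_k)$. Therefore
\[
\xi_{k+1}-\xi_k\ge\tfrac12|\eta_2|\exp(1-\xi_k),
\]
which forces $\xi_k\to\infty$. Without attacks, $P_k\equiv1$ and $\xi_k=(1+|\eta_2|/2)^{k-1}$.

In the remaining cases, $h_k\equiv1$ and $u(0)=0$. We first solve \eqref{eq:scalar} and then choose $F$ with $F(u(k))=\xi_{k+1}$ for all $k\ge0$. A smooth Lipschitz choice exists provided that the points $u(k)$ are distinct, have no finite accumulation point, and give bounded slopes between neighbors on the real line. To build it, join neighboring data points by rescaled copies of one smooth step function that is constant near both ends. On an uncovered half-line, extend $F$ by a constant.

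(b) Let $x_1=1$ and $x_{k+1}=x_k+1/(2x_k)$, so that $x_k^2\ge k$. Put
\[
P_k=1/x_k,\qquad v_k=1,\qquad \xi_k=2(x_k+1/x_k).
\]
Then $\xi_{k+1}-\xi_k=2P_{k+1}-P_k$, so \eqref{eq:scalar} holds with $\eta_2=-1/2$. Here $u(k)=k$, the slopes have modulus at most $2$, and $\xi_k\to\infty$.

For $\eta_2=1/2$, put $P_k=(-1)^k\tau_k$ and $v_k=(-1)^{k+1}\ell_k$, with $\tau_k,\ell_k>0$. Then \eqref{eq:scalar} becomes
\begin{align}
\xi_k&=2\ell_k(\tau_k+1/\tau_k),\label{eq:alt1}\\
\xi_{k+1}-\xi_k&=\big(\tau_k+(1+\ell_k^2)\tau_{k+1}\big)/\ell_k .\label{eq:alt2}
\end{align}

(c) Let $\ell_k=3$ for odd $k$ and $\ell_k=1$ for even $k$. Start from $\tau_1=1$ and $\xi_1=12$. Given $\xi_k\ge12$ and $\tau_k\in(0,1]$, consider the function
\[
\tau\mapsto2\ell_{k+1}(\tau+1/\tau)-\xi_k-\big(\tau_k+(1+\ell_k^2)\tau\big)/\ell_k .
\]
It tends to $+\infty$ as $\tau\downarrow0$ and is negative at $\tau=1$. Let $\tau_{k+1}\in(0,1)$ be a zero, and define $\xi_{k+1}$ by \eqref{eq:alt2}. Then \eqref{eq:alt1} holds at time $k+1$, and
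\[
2/\xi_k\le\tau_k/\ell_k\le\xi_{k+1}-\xi_k\le4 .
\]
Thus $\xi_{k+1}^2\ge\xi_k^2+4$, and $\xi_k\to\infty$. The inputs $0,3,2,5,4,7,6,\dots$ are distinct integers. Neighbors have time indices differing by at most $3$, so the slopes have modulus at most $12$.

(d) Let $\tau_k=1$, $\ell_k=\xi_k/4$, $\xi_1=4$, and $\xi_{k+1}=5\xi_k/4+8/\xi_k$. Then \eqref{eq:alt1} and \eqref{eq:alt2} hold, $|P_k|=1$, and $5\xi_k/4\le\xi_{k+1}\le2\xi_k$. Moreover,
\[
u(k+2)-u(k)=(-1)^{k+1}(\ell_{k+2}-\ell_{k+1}),
\]
which has modulus at least $\xi_{k+1}/16$. So the odd-indexed inputs increase from $1$ to $+\infty$, and the even-indexed inputs decrease from $0$ to $-\infty$. Apart from the pair $u(0),u(1)$, the neighbors are the pairs $u(k),u(k+2)$. Their values differ by $\xi_{k+3}-\xi_{k+1}\le3\xi_{k+1}$, so their slopes have modulus at most $48$.
\end{proof}

\begin{remark}
Case (a) refutes Claim \ref{claim} under every attack distribution. Cases (b)--(d) belong to the Bernoulli model with attack probability $0$. For independent attacks of probability less than $1$, each finite attack-free period has positive probability, so no deterministic constant bounds the error almost surely in those plants either.
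\end{remark}

\begin{remark}
The examples do not depend on $\mathscr V_2$ being empty. Add a second follower with $s_2=g_2=a_{21}=-1$ and $y_2(k+1)=F(-u_2(k))$. Give it the same parameters, attacks, and initial estimate $\hat\Phi(1)$, and negate the other initial data. Then $u_2=-u_1$ and $y_2=-y_1$ at all times, so Assumption \ref{as:ratio} holds and both errors diverge.
\end{remark}

\section{CONCLUSION}

The boundedness theorem of \cite{source} is false as printed, and reversing the sign of its step size does not repair it. Its conclusion holds once the input increments are bounded and the Jacobian estimate has full row rank with uniform conditioning. The proof then consists of one estimate for a rank-one update and an inversion of the control law. Neither added hypothesis can be dropped in general. For static, channelwise monotone agents with correctly signed pinning gains and diagonal initial estimates, a small positive step gives exponential consensus without them.

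\end{document}
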